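\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\title{Optimal Worst-Case Ranks for Functions of \\ Symmetric Hierarchically Semiseparable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

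\begin{abstract}
We determine which functions $f$ preserve the hierarchically semiseparable (HSS) structure of real symmetric matrices. Good rational approximability of $f$ is known to be sufficient. We show that it is also necessary, by means of an exact formula. Let $f$ be bounded and continuous on a closed set $E\subseteq\R$, and let $A$ range over the real symmetric matrices with spectrum in $E$ and an off-diagonal block of rank at most $r$. The supremum of the $(kr+1)$st singular value of the corresponding block of $f(A)$ equals the error of best uniform approximation of $f$ on $E$ by rational functions of degree $k$ with \emph{quaternion} coefficients. This error lies between the ordinary rational approximation errors of degrees $2k$ and $k$. For real $f$ on a compact interval, it is within a sharp factor $2$ of the real error of degree $k$. As a consequence, for real $f$, whenever HSS approximations of rank $kr$ exist for all such matrices of HSS rank $r$, the telescopic algorithm of Casulli, Kressner and Robol, applied to a suitable rational function, reaches the same accuracy with rank $2kr$ in linear time. For sufficiently large matrices, we find the optimal worst-case HSS approximation error exactly for Markov functions and the sign function, and within a factor $2$ for the exponential. A converse up to constant factors is also proved for complex dissipative matrices.
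\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric, with eigenvalues in a closed set $E\subseteq\R$, and let $f:E\to\C$ be bounded and continuous. The matrix $f(A)$ is dense in general, so for large $n$ it can be formed only if it has a data-sparse approximation. Suppose that
\begin{equation}\label{eq:partition}
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad \rank A_{21}\le r,
\end{equation}
with square diagonal blocks. Banded matrices have this property, and \emph{hierarchically semiseparable} (HSS) matrices have it for a whole tree of partitions. Whether $f(A)$ inherits the structure depends on the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of blocks such as $f(A)_{21}$.

These singular values are usually bounded through rational approximation. If $g$ is rational of degree $k$, then $g(A)_{21}$ has rank at most $kr$, and hence
\begin{equation}\label{eq:classical}
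\sigma_{kr+1}\big(f(A)_{21}\big)\le \sup_{x\in E}|f(x)-g(x)|.
\end{equation}
See \cite{CKM,KS,MR} for bounds of this and related kinds. Rational approximation also drives the low-rank update method of \cite{BCKS}, the divide-and-conquer method of \cite{CKM}, and the telescopic algorithm of Casulli, Kressner and Robol \cite{CKR}. With $k$ poles, the last of these returns an HSS approximation of rank $kr$ in $\mathcal O(nk^2r^2)$ operations.

The analysis in \cite{CKR} assumes that $f$ has good rational approximants. This leaves open whether other functions preserve HSS structure, for reasons that rational Krylov subspaces cannot detect. It also leaves open whether, for the exponential or the inverse square root, a different method could guarantee much smaller ranks.

The main contribution of this work is an identity that answers both questions. Let $\rho_k^{\F}(f,E)$ be the error of best uniform approximation of $f$ on $E$ by quotients $pq^{-1}$ of polynomials of degree at most $k$, with coefficients in $\F=\R$, $\C$, or the quaternions $\HH$. We prove that
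\begin{equation}\label{eq:main}
\sup_A\ \sigma_{kr+1}\big(f(A)_{21}\big)=\rho_k^{\HH}(f,E),
\end{equation}
where $A$ ranges over the real symmetric matrices \eqref{eq:partition} with spectrum in $E$. For $r=1$, tridiagonal matrices of order at most $8k+4$ suffice. The identity becomes false if $\HH$ is replaced by $\R$ or $\C$. Nevertheless, the three errors are closely related. We always have
\[
\rho_{2k}^{\C}\le\rho_k^{\HH}\le\rho_k^{\C},
\]
and for real $f$ on a compact interval,
\[
\tfrac12\rho_k^{\R}\le\rho_k^{\HH}\le\rho_k^{\R}.
\]

Rational approximability is therefore no restriction for a method that must work for all symmetric HSS matrices with spectrum in $E$. For real $f$ on a compact interval, no method returning HSS rank $kr$ can improve the worst-case error of rational approximation by more than a factor $2$, once the matrices are large enough. For Markov functions on an interval, and for the sign function on two symmetric intervals, it cannot improve that error at all. These are statements about the worst case over $A$. An individual matrix, for instance a diagonal one, can behave much better.

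The closest classical result is the theorem of Adamyan, Arov and Krein \cite{AAK,Peller}. If $A$ is the doubly infinite tridiagonal Toeplitz matrix, then $f(A)_{21}$ is the Hankel matrix of the Chebyshev coefficients of $f$, which underlies the Carath\'eodory--Fej\'er method \cite{TG}. Its singular values measure rational approximation in a norm weaker than the uniform one, and the usual passage to the uniform norm involves the sum of all neglected singular values \cite{Glover}. Identity \eqref{eq:main} is a counterpart of that theorem for the uniform norm and for arbitrary closed real sets.

Our proofs use two further ideas from the literature. Maximizing a linearized least-squares error over weights is the dual problem for rational minimax approximation studied by Zhang, Yang, Yang and Zhang \cite{ZYYZ}, where the absence of a duality gap is tied to a condition of Ruttan \cite{Ruttan}. A related convex relaxation was used in model reduction by Megretski \cite{Megretski}. The factor $2$ extends a comparison between real and complex rational approximation due to Levin \cite{Levin}; see also \cite{RV}. We have not found \eqref{eq:main}, or its consequences for HSS matrices, in earlier work.

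The paper is organized as follows. Section~\ref{sec:rational} introduces quaternion rational approximation, and Section~\ref{sec:hss} recalls HSS matrices. Section~\ref{sec:main} proves \eqref{eq:main}. Section~\ref{sec:compare} compares the three approximation errors. Section~\ref{sec:optimal} draws the consequences for HSS approximation, for the telescopic algorithm and for dissipative matrices. Section~\ref{sec:examples} treats the functions considered in \cite{CKR}.

\section{Rational approximation}\label{sec:rational}

Throughout, $E\subseteq\R$ is closed and nonempty, $f:E\to\C$ is bounded and continuous, and $k\ge0$, $r\ge1$ are integers. We write $\norm{\cdot}_E$ for the supremum norm on $E$.

Every quaternion can be written as $h=a+b\jj$ with $a,b\in\C$, and $|h|^2=|a|^2+|b|^2$. The map
\[
\chi(a+b\jj):=\begin{bmatrix}a&b\\-\bar b&\bar a\end{bmatrix}
\]
is real linear and multiplicative, and $\norm{\chi(h)}_2=|h|$. The variable $x$ of our polynomials is real, so it commutes with their coefficients.

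\begin{definition}
For $\F\in\{\R,\C,\HH\}$, let
\[
\rho_k^{\F}(f,E):=\inf\norm{f-pq^{-1}}_E,
\]
where $p,q$ range over the polynomials of degree at most $k$ with coefficients in $\F$ such that $q$ has no zero in $E$.
\end{definition}

We omit the arguments when they are clear. Evidently $\rho_k^{\HH}\le\rho_k^{\C}\le\rho_k^{\R}$.

The advantage of the quaternion problem is that it has a convex formulation. Let $\M_k$ be the convex cone of matrix polynomials
\[
M(x)=\begin{bmatrix}Q(x)&\overline{P(x)}\\P(x)&R(x)\end{bmatrix}
\]
of degree at most $2k$ that are Hermitian positive semidefinite for all $x\in\R$. By the matrix Fej\'er--Riesz theorem on the line \cite{Yakubovich,GLR}, every such $M$ equals $GG^*$ on $\R$, for a complex $2\times2$ matrix polynomial $G$ of degree at most $k$. Write the rows of $G$ as $(q_1,q_2)$ and $(p_1,p_2)$, and put $q=q_1+q_2\jj$, $p=p_1+p_2\jj$. Then
\begin{equation}\label{eq:phi}
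Q=|q|^2,\qquad R=|p|^2,\qquad
\Phi_M:=|f|^2Q-2\re(\bar fP)+R=|fq-p|^2 .
\end{equation}
Conversely, any two quaternion polynomials $p,q$ of degree at most $k$ define an element of $\M_k$ in this way. At points of $E$ where $Q>0$,
\begin{equation}\label{eq:pythagoras}
|f-pq^{-1}|^2=\frac{\Phi_M}{Q}=\Big|f-\frac PQ\Big|^2+\frac{QR-|P|^2}{Q^2}.
\end{equation}

For fixed $t$, the condition $\Phi_M\le t^2Q$ is linear in $M$. The next lemma shows that zeros of $Q$ cause no difficulty.

\begin{lemma}\label{lem:regular}
Let $t\ge 0$, and suppose that a nonzero $M\in\M_k$ satisfies $\Phi_M\le t^2Q$ on $E$. Then for every $\tilde t>t$ there is $\tilde M\in\M_k$ such that $\tilde Q$ has degree exactly $2k$, is positive on $\R$, and satisfies $\Phi_{\tilde M}\le\tilde t^2\tilde Q$ on $E$. In particular, $\rho_k^{\HH}(f,E)\le t$.
\end{lemma}

\begin{proof}
By \eqref{eq:phi} and the triangle inequality, $\Phi_M\le t^2Q$ implies
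\begin{equation}\label{eq:RQ}
R\le(\norm f_E+t)^2Q .
\end{equation}
Suppose that $Q(y)=0$ for some $y\in E$. Then $M(y)=0$, and semidefiniteness shows that $M$ is divisible by $(x-y)^2$. The quotient satisfies the same inequality on $E\setminus\{y\}$. If $y$ is a limit point of $E$, it also does so at $y$, by continuity. If $y$ is isolated, we remove it from $E$ for the moment.

After $\ell\le k$ such steps we have a closed set $E_0$, obtained from $E$ by removing at most $\ell$ isolated points, and a nonzero element of $\M_{k-\ell}$, again called $M$, with $\Phi_M\le t^2Q$ and $Q>0$ on $E_0$. Let $2m$ be the degree of $Q+R$. All entries of $M$ have degree at most $2m$. Since $E_0$ is closed, \eqref{eq:RQ} gives $Q\ge c(1+x^2)^m$ on $E_0$ for some $c>0$. Add $\eta(1+x^2)^m$ to $Q$, with $\eta>0$. The new $Q$ has degree $2m$ and is positive on $\R$, and on $E_0$ the ratio $\Phi_M/Q$ grows by at most $\eta\norm f_E^2/c$.

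We now restore the removed points one at a time. For such a point $y$, replace $M$ by
\[
(x-y)^2M(x)+\eta\,Q(x)\begin{bmatrix}1&\overline{f(y)}\\f(y)&|f(y)|^2\end{bmatrix}.
\]
This multiplies $Q$ by $(x-y)^2+\eta$ and turns the ratio $\Phi_M/Q$ into
\[
\frac{(x-y)^2\,\Phi_M(x)/Q(x)+\eta\,|f(x)-f(y)|^2}{(x-y)^2+\eta}.
\]
The new ratio vanishes at $y$. On the rest of $E$ it exceeds the old one by at most $\mathcal O(\eta)$, uniformly, because $y$ is isolated and $f$ is bounded.

When all points are restored, $Q$ has degree at most $2m+2\ell\le2k$, and no entry of $M$ has larger degree than $Q$. Multiplying $M$ by a power of $1+x^2$ makes this degree $2k$. For small $\eta$ we obtain $\tilde M$. The last assertion follows from \eqref{eq:pythagoras}.
\end{proof}

\section{Hierarchically semiseparable matrices}\label{sec:hss}

A \emph{cluster tree} $\T$ is a binary tree whose nodes are sets of consecutive indices. The root is $\{1,\dots,n\}$, and every non-leaf node is the disjoint union of its two children. We write $\tau^c$ for the complement of a node $\tau$.

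\begin{definition}\label{def:hss}
A matrix $A\in\C^{n\times n}$ has HSS rank at most $r$ with respect to $\T$ if the submatrices $A_{\tau,\tau^c}$ and $A_{\tau^c,\tau}$ have rank at most $r$ for every non-root node $\tau$.
\end{definition}

This is equivalent to the usual definition by nested bases \cite{XCGL}, and to the existence of a telescopic decomposition of rank at most $r$ \cite[Section~4]{CKR}.

We need the familiar rank bound behind \eqref{eq:classical} for matrix-valued rational functions. For a $d\times d$ matrix polynomial $p(x)=\sum_jp_jx^j$, put $p(A):=\sum_jp_j\otimes A^j$. The partition \eqref{eq:partition} splits $\C^n$ into coordinate subspaces $\mathcal V_1\oplus\mathcal V_2$. Blocks of operators on $\C^d\otimes\C^n$ refer to the subspaces $\C^d\otimes\mathcal V_1$ and $\C^d\otimes\mathcal V_2$.

\begin{lemma}\label{lem:rank}
Let $A\in\C^{n\times n}$ satisfy \eqref{eq:partition}. Let $p,q$ be $d\times d$ matrix polynomials of degree at most $k$, with $q(A)$ invertible. Then the $(2,1)$ block of $p(A)q(A)^{-1}$ has rank at most $dkr$.
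\end{lemma}

\begin{proof}
The subspace $\mathcal X=\{y\in\mathcal V_1: A_{21}A_{11}^jy=0\text{ for }0\le j<k\}$ has codimension at most $kr$ in $\mathcal V_1$, and $A^j\mathcal X\subseteq\mathcal V_1$ for $0\le j\le k$. Hence $p(A)$ and $q(A)$ map $\C^d\otimes\mathcal X$ into $\C^d\otimes\mathcal V_1$. The subspace $q(A)(\C^d\otimes\mathcal X)$ has codimension at most $dkr$ in $\C^d\otimes\mathcal V_1$, and the block in question vanishes on it.
\end{proof}

Apply the case $d=1$ to $A$ and $A^T$, with the indices of a node $\tau$ ordered first. It follows that if $A$ has HSS rank at most $r$, and $g$ is rational of degree at most $k$ with no pole at an eigenvalue of $A$, then $g(A)$ has HSS rank at most $kr$.

\section{Off-diagonal singular values of matrix functions}\label{sec:main}

We set $\sigma_j(B)=0$ when $j$ exceeds one of the dimensions of $B$. Let $\mathcal J_k(E)$ be the set of real symmetric tridiagonal matrices with spectrum in $E$ and order between $2k+2$ and $8k+4$, partitioned so that the first diagonal block has order $k+1$. A supremum over the empty set is taken to be zero.

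\begin{theorem}\label{thm:main}
Let $E\subseteq\R$ be closed and let $f:E\to\C$ be bounded and continuous. For $kr<j\le(k+1)r$,
\[
\sup_A\ \sigma_j\big(f(A)_{21}\big)
=\sup_{T\in\mathcal J_k(E)}\sigma_{k+1}\big(f(T)_{21}\big)
=\rho_k^{\HH}(f,E).
\]
The first supremum is over all real symmetric matrices $A$ with spectrum in $E$, of any order, and all partitions satisfying \eqref{eq:partition}.
\end{theorem}

The link between matrices and polynomials is the following observation. For a positive measure $\mu$, let $\norm\cdot_\mu$ denote the norm of $L^2(\mu)$.

\begin{lemma}\label{lem:jacobi}
Let $\mu$ be a positive measure supported on exactly $n$ points of $E$, where $2k+2\le n\le8k+4$. Its Jacobi matrix $T$ belongs to $\mathcal J_k(E)$, and
\[
\sigma_{k+1}\big(f(T)_{21}\big)=\min_{p,\ q\ne0}\frac{\norm{fq-p}_\mu}{\norm q_\mu}.
\]
The minimum is over complex polynomials of degree at most $k$. If $f$ is real, real polynomials suffice.
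\end{lemma}

\begin{proof}
The Jacobi matrix represents multiplication by $x$ on $L^2(\mu)$ in the basis of orthonormal polynomials. It is real, symmetric and tridiagonal, its spectrum is the support of $\mu$, and $f(T)$ represents multiplication by $f$. The first $k+1$ basis elements span the polynomials of degree at most $k$. Thus $f(T)_{21}$ maps such a polynomial $q$ to the component of $fq$ orthogonal to this span, whose norm is $\min_p\norm{fq-p}_\mu$. The block has $k+1$ columns, so $\sigma_{k+1}$ is the minimum stated. For real $f$ the block is real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Denote the first supremum by $s$ and the second by $t$. We show that $s\le\rho_k^{\HH}\le t\le s$.

\emph{Step 1: $s\le\rho_k^{\HH}$.} Let $A=\sum_i\lambda_iv_iv_i^T$ be a spectral decomposition with real orthonormal $v_i$. For $h:E\to\HH$ define
\[
h[A]:=\sum_i\chi\big(h(\lambda_i)\big)\otimes v_iv_i^T .
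\]
The map $h\mapsto h[A]$ is additive and multiplicative, and $\norm{h[A]}_2\le\norm h_E$. If $h$ is a polynomial, then $h[A]$ is the $2\times2$ matrix polynomial $\chi(h)$ evaluated at $A$, as in Section~\ref{sec:hss}.

Let $w=pq^{-1}$ be admissible in the definition of $\rho_k^{\HH}$. Then $q[A]$ is invertible and $w[A]=p[A]\,q[A]^{-1}$. Lemma~\ref{lem:rank} with $d=2$ gives $\rank w[A]_{21}\le2kr$.

Since $f$ is complex valued and the $v_i$ are real, $f[A]=f(A)\oplus\overline{f(A)}$. The singular values of $f[A]_{21}$ are therefore those of $f(A)_{21}$, each taken twice. Hence
\[
\sigma_j\big(f(A)_{21}\big)\le\sigma_{kr+1}\big(f(A)_{21}\big)
=\sigma_{2kr+1}\big(f[A]_{21}\big)
\le\norm{f[A]-w[A]}_2\le\norm{f-w}_E .
\]

\emph{Step 2: $\rho_k^{\HH}\le t$.} Consider
\[
\mathcal B:=\Big\{M\in\M_k:\int_0^1(Q+R)\,\mathrm dx=1\Big\},\qquad
\mathcal B_x:=\{M\in\mathcal B:\Phi_M(x)\le t^2Q(x)\}\quad(x\in E).
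\]
These sets are closed and convex. They are bounded because $\int_0^1\norm{M(x)}_2\,\mathrm dx\le1$ on $\mathcal B$. The coefficients of $Q,R,P$ amount to $4(2k+1)$ real parameters, so $\mathcal B$ lies in a real affine space of dimension $8k+3$.

Fix a nonempty set $S\subseteq E$ of at most $8k+4$ points, and let $\mu$ be a probability measure on $S$. We claim that there are complex polynomials $p,q$ of degree at most $k$, not both zero, with
\begin{equation}\label{eq:average}
\norm{fq-p}_\mu\le t\norm q_\mu .
\end{equation}
If the support of $\mu$ has at least $2k+2$ points, this is Lemma~\ref{lem:jacobi}. Otherwise, the condition $fq=p$ on the support is a homogeneous system of at most $2k+1$ equations in $2k+2$ unknowns, and it has a nonzero solution.

A positive multiple of $\left[\begin{smallmatrix}q\\p\end{smallmatrix}\right]\left[\begin{smallmatrix}q\\p\end{smallmatrix}\right]^*$ lies in $\mathcal B$. So \eqref{eq:average} shows that
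\[
\max_\mu\ \min_{M\in\mathcal B}\int\big(\Phi_M-t^2Q\big)\,\mathrm d\mu\le0 .
\]
The integral is bilinear in $(\mu,M)$, and both variables range over compact convex sets in finite dimensions. By the minimax theorem, a single $M\in\mathcal B$ makes it nonpositive for every $\mu$. Taking point masses gives $M\in\bigcap_{x\in S}\mathcal B_x$.

Thus any $8k+4$ or fewer of the compact convex sets $\mathcal B_x$ have a common point. By Helly's theorem they all have a common point, and Lemma~\ref{lem:regular} gives $\rho_k^{\HH}\le t$.

\emph{Step 3: $t\le s$.} For $T\in\mathcal J_k(E)$, the matrix $A=T\otimes I_r$ satisfies \eqref{eq:partition}, and $f(A)_{21}=f(T)_{21}\otimes I_r$. Hence $\sigma_j(f(A)_{21})=\sigma_{k+1}(f(T)_{21})$.
\end{proof}

The same quantity governs the low-rank updates of matrix functions studied in \cite{BCKS}.

\begin{corollary}\label{cor:update}
Let $u$ be the supremum of $\sigma_{kr+1}(f(B)-f(A))$ over real symmetric $A,B$ with spectra in $E$ and $\rank(B-A)\le r$. Then $u\le2\rho_k^{\HH}$, with equality if $r$ is even. If $E$ is an interval, then $u\ge\rho_k^{\HH}$ for every $r$.
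\end{corollary}

\begin{proof}
Let $w=pq^{-1}$ be as in Step 1. The subspace $\mathcal X=\{y:(B-A)A^jy=0\text{ for }0\le j<k\}$ has codimension at most $kr$, and $A^j=B^j$ on $\mathcal X$ for $j\le k$. Hence $w[A]$ and $w[B]$ agree on $q[A](\C^2\otimes\mathcal X)$, and their difference has rank at most $2kr$. Doubling the singular values as in Step 1 gives $u\le2\norm{f-w}_E$.

For the lower bounds, let $T\in\mathcal J_k(E)$, and let $J=\mathrm{diag}(I,-I)$ conform to its partition. The matrix $T-JTJ$ has rank at most $2$. The nonzero singular values of $f(T)-f(JTJ)$ are those of $2f(T)_{21}$, each taken twice. For even $r$, taking Kronecker products with $I_{r/2}$ gives $u\ge2\sigma_{k+1}(f(T)_{21})$.

Now let $E$ be an interval. Write $T-\lambda_{\min}(T)I=CC^T$ with $C$ lower bidiagonal, and let $c$ be column $k+1$ of $C$. Then $D=T-cc^T$ is block diagonal and $\lambda_{\min}(T)I\preceq D\preceq T$, so its spectrum lies in $E$. The $(2,1)$ block of $f(T)-f(D)$ is $f(T)_{21}$. Taking Kronecker products with $I_r$ gives $u\ge\sigma_{k+1}(f(T)_{21})$. In both cases Theorem~\ref{thm:main} completes the proof.
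\end{proof}

\section{Comparison with real and complex coefficients}\label{sec:compare}

\subsection{General spectral sets}

At the price of doubling the degree, a quaternion approximant can be replaced by an ordinary one without real poles.

\begin{proposition}\label{prop:double}
For every $t>\rho_k^{\HH}(f,E)$ there is a rational function $g=P/Q$ with $\norm{f-g}_E\le t$, where $\deg P\le2k$ and $Q$ is a real polynomial of degree $2k$ that is positive on $\R$. If $f$ is real, $P$ can be taken real. In particular,
\[
\rho_{2k}^{\C}\le\rho_k^{\HH}\le\rho_k^{\C}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:regular} to a quaternion approximant with error less than $t$. Then drop the last term of \eqref{eq:pythagoras}, which is nonnegative. For real $f$, replace $P$ by its real part.
\end{proof}

The degree $2k$ in this inequality cannot be lowered. In particular, the quaternions in Theorem~\ref{thm:main} cannot be replaced by complex numbers.

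\begin{proposition}
For every $k\ge1$ there is a continuous $f:[-1,1]\to\C$ with $\rho_k^{\HH}<\rho_{2k-1}^{\C}$.
\end{proposition}

\begin{proof}
We use a compactness property of rational functions of degree at most $2k-1$. A sequence of them that is uniformly bounded on $E=[-1,1]$ has a subsequence converging, locally uniformly on $E$ minus a finite set, to another such function without poles in $E$. To see this, normalize the coefficient vectors of the denominators, note that the numerators are then bounded, and pass to convergent coefficients.

Let $g=(1+x^2)^{-k}$. Since $g$ has degree $2k$, compactness gives $\delta:=\rho_{2k-1}^{\C}(g,E)>0$. Choose $c>0$ so large that $\sqrt{c^2+1/4}<c+\delta/2$, and put $f_N=g+c\,e^{\ii Nx}$. With $Q=(1+x^2)^k$ and $P=R=1$, formula \eqref{eq:pythagoras} yields
\[
\rho_k^{\HH}(f_N,E)^2\le c^2+\max_E\frac{Q-1}{Q^2}\le c^2+\frac14 .
\]

Suppose that for infinitely many $N$ there is a rational $g_N$ of degree at most $2k-1$ with $\norm{f_N-g_N}_E\le c+\delta/2$. Pass to a subsequence with limit $g_\infty$. Given $x\in(-1,1)$ outside the exceptional set and $|\zeta|=1$, choose $x_N\to x$ with $e^{\ii Nx_N}=\zeta$. In the limit, $|g(x)-g_\infty(x)+c\zeta|\le c+\delta/2$. Since $\zeta$ is arbitrary, $\norm{g-g_\infty}_E\le\delta/2$, which contradicts the definition of $\delta$. So $\rho_{2k-1}^{\C}(f_N,E)\ge c+\delta/2$ for large $N$.
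\end{proof}

\subsection{Real functions on an interval}

For real functions on an interval, the degree need not be increased. We use the equioscillation theorem \cite[Chapter~24]{ATAP} in the following form. A real continuous $f$ on a compact interval has a best real rational approximant $g=p_0/q_0$ of degree at most $k$. If the fraction is reduced and $m=\max(\deg p_0,\deg q_0)$, then $f-g$ takes the values $\pm\rho_k^{\R}$ alternately at $k+m+2$ points.

\begin{theorem}\label{thm:two}
Let $f$ be real and continuous on $E$. Suppose that $E$ is a compact interval, or that $E$ is a closed half-line and $f$ has a finite limit at infinity. Then
\[
\tfrac12\rho_k^{\R}(f,E)\le\rho_k^{\HH}(f,E)\le\rho_k^{\R}(f,E).
\]
For each $k\ge1$, the constant $\frac12$ is the best possible.
\end{theorem}

\begin{proof}
First let $E$ be compact, and let $g=p_0/q_0$ and $m$ be as above. Suppose that a quaternion approximant $w=pq^{-1}$ of degree at most $k$ satisfies $\norm{f-w}_E<t:=\rho_k^{\R}/2$. Consider the real polynomial
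\[
\Psi:=|p_0q-q_0p|^2-t^2q_0^2|q|^2 .
\]
Its degree is at most $2(k+m)$, and on $E$ it equals $q_0^2|q|^2\big(|g-w|^2-t^2\big)$.

At each of the $k+m+2$ alternation points, $|g-w|\ge2t-|f-w|>t$, so $\Psi>0$. Between two consecutive ones there is a point where $g=f$. At that point $|g-w|<t$, so $\Psi<0$. Hence $\Psi$ is nonzero and has at least $2(k+m+1)$ zeros, a contradiction.

For a half-line, we may assume $E=(-\infty,0]$. The substitution $x=(y-1)/(y+1)$ turns $f$ into a continuous function $\tilde f$ on $[-1,1]$. It preserves degrees, so $\rho_k^{\R}(f,E)\le\rho_k^{\R}(\tilde f,[-1,1])$. If $M\in\M_k$ is nonzero and satisfies $\Phi_M\le t^2Q$ on $E$ for some $t$, then $(y+1)^{2k}M(x(y))$ satisfies the corresponding inequality for $\tilde f$ on $[-1,1]$. Lemma~\ref{lem:regular} gives $\rho_k^{\HH}(\tilde f,[-1,1])\le\rho_k^{\HH}(f,E)$, and the compact case applies.

For sharpness, take $E=[-1,1]$ and
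\[
w(x)=\Big(\frac{1+\ii Nx}{1-\ii Nx}\Big)^k,\qquad f=w+\bar w=2\cos\big(2k\arctan(Nx)\big).
\]
Since $|f-w|=1$, we have $\rho_k^{\HH}\le1$. As $N\to\infty$, the function $f$ takes $2k+1$ values of alternating sign and modulus $2-o(1)$. A real approximant whose error is smaller than all these moduli is nonzero and has at least $2k>k$ zeros. This is impossible, so $\rho_k^{\R}\ge2-o(1)$.
\end{proof}

\section{Optimal HSS approximation of matrix functions}\label{sec:optimal}

Fix $r$ and a cluster tree $\T$ for $\{1,\dots,n\}$. The smallest error that can be guaranteed with HSS rank $m$, by any method and at any cost, is
\begin{equation}\label{eq:dm}
d_m(f,E):=\sup_A\ \inf_F\ \norm{f(A)-F}_2 .
\end{equation}
Here $A$ ranges over the real symmetric matrices of HSS rank at most $r$ with spectrum in $E$, and $F$ over all complex matrices of HSS rank at most $m$. The lower bounds require room for the extremal matrices, so we assume that
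\begin{equation}\label{eq:size}
\text{each child of the root of $\T$ has at least $(8k+4)r$ indices.}
\end{equation}

\begin{theorem}\label{thm:hss}
Let $E\subseteq\R$ be closed, let $f:E\to\C$ be bounded and continuous, and assume \eqref{eq:size}. Then
\begin{equation}\label{eq:chain}
d_{2kr}\le\rho_{2k}^{\C}\le\rho_k^{\HH}\le d_{(k+1)r-1}\le d_{kr}\le\rho_k^{\C}.
\end{equation}
If $f$ and $E$ also satisfy the hypotheses of Theorem~\ref{thm:two}, then
\[
\tfrac12\rho_k^{\R}\le d_m\le\rho_k^{\R}\qquad\text{for }kr\le m<(k+1)r .
\]
\end{theorem}

\begin{proof}
The first and last inequalities in \eqref{eq:chain} follow by taking $F=g(A)$ with $g$ rational. The second is Proposition~\ref{prop:double}, and the fourth is monotonicity.

For the third, let $T\in\mathcal J_k(E)$. A block diagonal orthogonal similarity brings $T\otimes I_r$ to the form
\[
A=\begin{bmatrix}\Lambda_1&Z^T\\Z&\Lambda_2\end{bmatrix},\qquad \Lambda_1,\Lambda_2\text{ diagonal},\quad\rank Z\le r .
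\]
By \eqref{eq:size}, we can pad $\Lambda_1,\Lambda_2$ with diagonal entries from $E$, and $Z$ with zeros, until the two blocks match the children of the root. These operations do not change the nonzero singular values of $f(A)_{21}$.

For a non-root node $\tau$, the block $A_{\tau,\tau^c}$ consists of a submatrix of $Z$ or $Z^T$ and of zero columns. So $A$ has HSS rank at most $r$. If $F$ has HSS rank less than $(k+1)r$, then $\rank F_{21}<(k+1)r$, and therefore
\[
\norm{f(A)-F}_2\ge\sigma_{(k+1)r}\big(f(A)_{21}\big)=\sigma_{k+1}\big(f(T)_{21}\big).
\]
Take the supremum over $T$ and use Theorem~\ref{thm:main}. The last assertion follows from \eqref{eq:chain} and Theorem~\ref{thm:two}.
\end{proof}

None of these bounds depends on the depth of $\T$. By Theorem~\ref{thm:main}, it suffices to know that $\sigma_{k+1}(f(T)_{21})\le\epsilon$ for the small tridiagonal matrices in $\mathcal J_k(E)$. This already implies $d_{2kr}\le\epsilon$ for every $r$ and every tree.

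\begin{remark}
The obstruction need not be confined to the root. Suppose that every leaf has at least $8k+4$ indices. Place a copy of $T\in\mathcal J_k(E)$ across each boundary between consecutive leaves, split according to its partition, and fill the remaining diagonal entries with a point of $E$. The result is a tridiagonal matrix $A$ such that $\sigma_{k+1}(f(A)_{\tau,\tau'})=\sigma_{k+1}(f(T)_{21})$ for every pair of siblings $\tau,\tau'$.
\end{remark}

\subsection{The telescopic algorithm}

We recall the properties of \cite[Algorithm~4]{CKR} that we need; they hold in exact arithmetic. The input is a real symmetric matrix $A$ of HSS rank $r$, given by a standard symmetric telescopic decomposition on a tree of depth $L$. One also supplies a real function $h$, analytic on an interval $I$ containing the spectrum, and $m$ poles outside $I$, closed under conjugation. We use only finite poles, and let $q_m$ be the monic polynomial with these zeros. The output $F$ has HSS rank at most $mr$, and by \cite[Theorem~5.3]{CKR},
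\begin{equation}\label{eq:ckr}
\norm{h(A)-F}_2\le4L\min_{\deg p\le m-1}\norm{h-p/q_m}_I .
\end{equation}
On a balanced tree with leaves of size proportional to $mr$, the cost is $\mathcal O(nm^2r^2)$.

The output depends linearly on $h$. For $h=1$ it is the identity matrix, because the root contributes $I$ and each further level forms $(I-WW^T)+WIW^T$ with some matrix $W$. Constants can therefore be added to $p/q_m$, and \eqref{eq:ckr} holds with $\deg p\le m$.

\begin{corollary}\label{cor:telescopic}
Let $f$ be real, bounded and continuous on the closed set $E$. Let $k\ge1$ and $\eta>0$, and assume \eqref{eq:size}. The following statements hold for all matrices $A$ admitted in \eqref{eq:dm}.
\begin{enumerate}
\item There is a real rational function $g$ and a list of $2k$ nonreal poles, both independent of $A$, such that the telescopic algorithm applied to $g$ returns $F$ of HSS rank at most $2kr$ with
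\[
\norm{f(A)-F}_2\le d_{kr}(f,E)+\eta .
\]
\item If $E$ is a compact interval and $f$ is analytic on it, there are $k$ poles, independent of $A$, such that the algorithm applied to $f$ itself returns $F$ of HSS rank at most $kr$ with
\[
\norm{f(A)-F}_2\le8L\,d_{kr}(f,E)+\eta .
\]
\end{enumerate}
On a balanced tree with leaves of size proportional to $kr$, both computations take $\mathcal O(nk^2r^2)$ operations once $g$ and the poles are given.
\end{corollary}

\begin{proof}
For the first statement, take $g=P/Q$ from Proposition~\ref{prop:double} with $t=\rho_k^{\HH}+\eta$, and use the zeros of $Q$ as poles. The function $g$ is analytic on all of $\R$, including any gaps of $E$. Hence \eqref{eq:ckr} gives $F=g(A)$, and $\rho_k^{\HH}\le d_{kr}$ by Theorem~\ref{thm:hss}.

For the second, take a best real approximant of degree at most $k$. If its denominator has smaller degree than $k$, add a small multiple of $x^k$ to it. Using the zeros of the denominator as poles, \eqref{eq:ckr} bounds the error by $4L\rho_k^{\R}+\eta$. Finally, $\rho_k^{\R}\le2d_{kr}$ by Theorem~\ref{thm:hss}.
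\end{proof}

\subsection{Dissipative matrices}

The symmetric theory yields a converse for a class of nonsymmetric matrices as well. Let $\Omega$ be the closed left half-plane. Let $f$ be analytic in its interior and continuous on $\Omega\cup\{\infty\}$. Denote by $\rho_k^\Omega$ the error of best uniform approximation of $f$ on $\Omega$ by complex rational functions of degree at most $k$. Define $d_m^\Omega$ as in \eqref{eq:dm}, with $A$ now ranging over the complex matrices of HSS rank at most $r$ that satisfy $A+A^*\preceq0$.

\begin{theorem}\label{thm:dissipative}
For such $f$, and under \eqref{eq:size}, we have $\frac12\rho_{2k}^\Omega\le d_{kr}^\Omega\le\rho_k^\Omega$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:rank} and von Neumann's inequality, which gives $\norm{f(A)-g(A)}_2\le\sup_\Omega|f-g|$.

For the lower bound, put $\varphi(x)=f(\ii x)$. This function belongs to the space $H^\infty$ of bounded analytic functions in the upper half-plane. The matrices $\ii A$ with $A$ real symmetric are dissipative, so Theorem~\ref{thm:hss} gives $\rho_k^{\HH}(\varphi,\R)\le d_{kr}^\Omega$.

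Let $t>d_{kr}^\Omega$, and take $g=P/Q$ from Proposition~\ref{prop:double} with $\norm{\varphi-g}_\R\le t$. This function is bounded on $\R$. Since $Q$ is real, $g$ has at most $k$ poles in each open half-plane. Write $g=g_1+g_2$, where both terms have degree at most $k$, $g_1\in H^\infty$, and all poles of $g_2$ lie in the upper half-plane. Since $\varphi-g_1\in H^\infty$, the distance from $g_2$ to $H^\infty$ in $L^\infty(\R)$ is at most $t$.

By the solution of Nehari's problem for rational data \cite{AAK,Glover}, this distance is attained by a rational $h\in H^\infty$ whose degree does not exceed that of $g_2$. Then $g_1+h\in H^\infty$ has degree at most $2k$, and $\norm{\varphi-g_1-h}_\R\le2t$. The maximum principle extends this bound to the upper half-plane, so $\rho_{2k}^\Omega\le2t$.
\end{proof}

\section{Optimal ranks for specific functions}\label{sec:examples}

We now apply the results to the functions considered in \cite{CKR}. Whenever $d_m$ appears, we assume \eqref{eq:size} and $kr\le m<(k+1)r$.

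\subsection{Exponential function}

Let $f(x)=e^x$ and $E=(-\infty,0]$. Aptekarev \cite{Aptekarev} proved that $\rho_k^{\R}=(2+o(1))K_e^{-k-1/2}$ as $k\to\infty$, where $K_e\approx9.289$. Theorem~\ref{thm:hss} gives
\[
(1-o(1))\,K_e^{-k-1/2}\le d_m(f,E)\le(2+o(1))\,K_e^{-k-1/2}.
\]
For sufficiently large negative semidefinite matrices of HSS rank $r$, the HSS rank that is necessary and sufficient to guarantee accuracy $\epsilon$ is therefore
\[
r\,\frac{\log\epsilon^{-1}}{\log K_e}+\mathcal O(r),\qquad\epsilon\to0 .
\]

\subsection{Markov functions}

Let $E=[a,b]$ with $a<b$, and let
\begin{equation}\label{eq:markov}
f(x)=\int_{-\infty}^\beta\frac{\mathrm d\nu(s)}{x-s},\qquad\beta<a,
\end{equation}
where $\nu$ is a positive measure with infinite support and $\int(1+|s|)^{-1}\,\mathrm d\nu(s)<\infty$. For $a>0$, the inverse square root is an example. For these functions the factor $2$ disappears.

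\begin{theorem}\label{thm:markov}
For $f$ as in \eqref{eq:markov}, we have $d_m=\rho_k^{\HH}=\rho_k^{\R}$. The second supremum in Theorem~\ref{thm:main} is attained by a tridiagonal matrix of order $2k+2$.
\end{theorem}

\begin{proof}
For distinct nodes $x_0,\dots,x_N\in E$, let $\omega(x)=\prod_i(x-x_i)$, and let $\Delta(h)=\sum_ih(x_i)/\omega'(x_i)$ be the divided difference. It annihilates polynomials of degree less than $N$. For a polynomial $u$ of degree at most $N$ and $s\le\beta$,
\begin{equation}\label{eq:divided}
\Delta\Big(\frac{u(x)}{x-s}\Big)=-\frac{u(s)}{\omega(s)},\qquad\text{and hence}\qquad
\Delta(fu)=-\int\frac{u(s)}{\omega(s)}\,\mathrm d\nu(s).
\end{equation}
Note that $\omega$ has constant sign on $(-\infty,\beta]$.

Let $g=p_0/q_0$ be the best real approximant, in reduced form and of degree $\ell\le k$. We first recall the classical argument that determines its form; compare \cite[Chapter~V]{Braess}. The function $g$ cannot agree with $f$ at $2\ell+2$ nodes. Otherwise $\Delta(fq_0^2)=\Delta(p_0q_0)=0$, contrary to \eqref{eq:divided}. By equioscillation it agrees with $f$ at $k+\ell+1$ nodes, so $\ell=k$.

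Use these $2k+1$ nodes. For every polynomial $v$ of degree less than $k$ we have $\Delta(fq_0v)=\Delta(p_0v)=0$. By \eqref{eq:divided}, $q_0$ is an orthogonal polynomial of degree $k$ for the measure $\mathrm d\nu/|\omega|$. It thus has $k$ simple zeros $\xi_j\le\beta$, and
\[
g(x)=c_0+\sum_{j=1}^k\frac{c_j}{x-\xi_j}.
\]
For $u=(q_0/(x-\xi_j))^2$, the equality $\Delta(gu)=\Delta(fu)$ reads $c_ju(\xi_j)/\omega(\xi_j)=\int(u/\omega)\,\mathrm d\nu$. Hence $c_j>0$ for $j\ge1$.

Now take as nodes $2k+2$ alternation points of $f-g$, so that $\omega>0$ on $(-\infty,\beta]$. Let $\mu$ have mass $1/|\omega'(x_i)|$ at $x_i$. For a real polynomial $q$ of degree at most $k$,
\[
\Delta(gq^2)=-\sum_{j=1}^k\frac{c_jq(\xi_j)^2}{\omega(\xi_j)}\le0,\qquad
\Delta\big((f-g)q^2\big)=\vartheta\,\rho_k^{\R}\norm q_\mu^2 .
\]
Here $\vartheta\in\{-1,1\}$ does not depend on $q$, because $f-g$ and $\omega'$ both alternate in sign at the nodes. For $q=q_0$ we have $\Delta(gq_0^2)=0$ and $\Delta(fq_0^2)<0$, so $\vartheta=-1$.

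For all real $p,q$ of degree at most $k$, we have $\Delta(pq)=0$, and the Cauchy--Schwarz inequality gives
\[
\rho_k^{\R}\norm q_\mu^2\le|\Delta(fq^2)|=\big|\Delta\big((fq-p)q\big)\big|\le\norm{fq-p}_\mu\norm q_\mu .
\]
By Lemma~\ref{lem:jacobi}, the Jacobi matrix $T$ of $\mu$ satisfies $\sigma_{k+1}(f(T)_{21})\ge\rho_k^{\R}$. Theorems~\ref{thm:main} and~\ref{thm:hss} now give the equalities.
\end{proof}

\subsection{Sign function}

Let $E=[-b,-a]\cup[a,b]$ with $0<a<b$, and let $k\ge1$. We use Zolotarev's classical construction \cite{Akhiezer,BT}. There is a real polynomial $u$ of degree $k$, with all zeros in $(a,b)$, such that $u(x)/u(-x)$ attains its maximum modulus $\lambda<1$ on $[a,b]$ with alternating signs at $k+1$ points. The Zolotarev number of the two intervals is $Z_k=\lambda^2$.

\begin{theorem}\label{thm:sign}
For $f=\sign$ on $E=[-b,-a]\cup[a,b]$,
\[
d_m=\rho_k^{\HH}=\rho_k^{\R}=\frac{2\sqrt{Z_k}}{1+Z_k}.
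\]
\end{theorem}

\begin{proof}
Put $v(x)=u(-x)$, $c=(1-\lambda^2)/(1+\lambda^2)$ and $t=2\lambda/(1+\lambda^2)$. Expanding the squares shows that, for every $w\in\HH$,
\begin{equation}\label{eq:apollonius}
|c-w|^2-\lambda^2|c+w|^2=(1-\lambda^2)\big(|w-1|^2-t^2\big).
\end{equation}
The real rational function $g=c(v-u)/(v+u)$ is odd and satisfies $(c-g)/(c+g)=u/v$. By \eqref{eq:apollonius}, $|g-1|\le t$ on $[a,b]$. Hence $\rho_k^{\R}\le t$.

Suppose that a quaternion approximant $w=pq^{-1}$ of degree at most $k$ has error less than $t$. The real polynomials $U=|cq-p|^2$ and $V=|cq+p|^2$ are nonnegative and have degree at most $2k$. Applying \eqref{eq:apollonius} to $w$ and $-w$ gives
\[
U<\lambda^2V\ \text{ on }[a,b],\qquad V<\lambda^2U\ \text{ on }[-b,-a].
\]

Consider $\Psi=Uv^2-Vu^2$, which has degree at most $4k$. It is negative at the $k+1$ extremal points in $[a,b]$, and nonnegative at the zeros of $u$ between them. So it has at least $2k$ zeros, counted with multiplicity, between the first and the last extremal point. At the reflected extremal points it is positive, and at the zeros of $v$ it is nonpositive, which gives another $2k$ zeros. It also changes sign between the two groups of extremal points. This makes $4k+1$ zeros, a contradiction. Thus $\rho_k^{\HH}\ge t$, and Theorem~\ref{thm:hss} completes the proof.
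\end{proof}

The spectral projector of $A$ for the positive eigenvalues is $(I+\sign(A))/2$. Over tridiagonal matrices with spectrum in $E$, the supremum of its $(k+1)$st off-diagonal singular value is therefore exactly $\sqrt{Z_k}/(1+Z_k)$. This is the sharp form of the bounds obtained from Zolotarev approximation in \cite{KS}.

\section{Conclusions}

For a bounded continuous function on a closed real set, the worst-case off-diagonal singular values of $f(A)$ over real symmetric matrices are the errors of best quaternion rational approximation. Rational approximability thus characterizes the functions that preserve HSS structure uniformly in $A$, up to a factor $2$ in the rank. For real functions on a compact interval, the rank is the same and the loss is a factor $2$ in the error. For Markov functions and the sign function there is no loss. In the sense of Corollary~\ref{cor:telescopic}, the telescopic algorithm of \cite{CKR} is nearly optimal among all methods that return an HSS matrix.

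Several questions are not settled here. The exact identity uses that $A$ is real and symmetric, and our nonsymmetric converse covers half-planes but not general numerical ranges. Across a spectral gap, Corollary~\ref{cor:telescopic} applies the algorithm to a rational approximant, so it does not explain the behavior observed in \cite{CKR} when the algorithm is applied directly to the sign function. Finally, we have not analyzed rounding errors.

\end{document}
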